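# Gambler's Fallacy and Censored Data: A Short Proof of Monotone Mislearning

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short, self-contained proof of the main result of He (2018). Large generations of agents with the gambler's fallacy play a two-period Gaussian stopping problem, each learning from the censored histories of the last. The proof expresses the gain from stopping as one function that increases in both of its arguments. A steady state is then a zero of a strictly increasing function, and one sign comparison gives monotone convergence. Under He's basic regularity conditions on payoffs, and for a bias of any size, a steady state exists exactly when continuing is objectively optimal after some draw. It is then unique, attracts every learning path, and stops too early. He's additional restrictions on payoffs and on the bias imply this existence condition and give his convergence rate, in which I correct an index.

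# 1 Introduction

Someone who commits the gambler's fallacy expects a poor draw to be followed by a good one. In a stopping problem, second draws are recorded only after poor first draws. A biased observer of these records credits part of each second draw to a reversal of luck, so she underestimates its mean. Her estimate determines her own stopping rule, and hence the records that her successors see.

He (2018) studies this feedback. His main result, stated in his Section 5 as Propositions 6–8 and Corollary 1, has two layers. Under basic regularity conditions, beliefs and cutoffs move monotonically across generations, and every steady state stops too early. Under a further payoff restriction and a bound on the bias, there is a unique steady state and learning converges to it exponentially fast. Theorem 1 below proves both layers.

The idea is to describe a belief by its *reference point* $r$, the first draw after which its forecast of the second draw is correct. The perceived gain from stopping at $x$ is then $H(x,x-r)$, for a function $H$ that increases in both arguments. Data censored at the cutoff $c$ produce the reference point $m(c)=\mathbb E[X_1\mid X_1\le c]$, the average rejected draw. The three indifference conditions of the model become

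$$
\underbrace{H(c,\,0)=0}_{\text{objective optimum}},\qquad
\underbrace{H(c,\,c-m(c))=0}_{\text{steady state}},\qquad
\underbrace{H(c_{t+1},\,c_{t+1}-m(c_t))=0}_{\text{learning}}.
$$

Since $c-m(c)$ is positive, a steady state lies below the optimum. Since $c-m(c)$ increases, there is at most one steady state and cutoffs move toward it. Since $m(c)$ increases, they never cross it.

## 1.1 Related Theoretical Work

The closest work is He (2018), whose numbering I use when citing results. He finds beliefs from first-order conditions and proves monotonicity by induction. For existence, uniqueness and convergence, he shows that the belief map is a contraction. This combines a Lipschitz estimate for cutoffs, the formula for a truncated Gaussian mean, and a cited bound on the derivative of the inverse Mills ratio (Pinelis, 2018). A separate argument gives early stopping.

Here inference is a least-squares problem, and all the qualitative conclusions follow from the sign of one increasing function. They need neither a Lipschitz estimate for cutoffs nor the contraction mapping theorem. This is why He's extra restrictions can be replaced by a necessary and sufficient condition.

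Several ingredients are borrowed. My change of parameter is a version of the re-centering in He's Appendix E.2.2. The early-stopping inequality is that of his Proposition 8, and my rate calculation contains the estimate of his Lemma A.1. The monotonicity of $c-m(c)$ is classical (Sampford, 1953; Bagnoli and Bergstrom, 2005). It carries the same information as the Mills ratio bound, and I prove it by the standard exponential-family argument. Heidhues, Kőszegi, and Strack (2018) and Esponda, Pouzo, and Yamamoto (2021) also use monotone or one-dimensional structure to study misspecified learning.

He's paper has later versions (He, 2019, 2022). The 2019 version states uniqueness and convergence for symmetric, strictly log-concave draws, and adds a stochastic model in which agents act one at a time. I do not treat those settings, and I have checked my argument against the 2018 proofs only. As I recall them, the published version uses a contraction, while the 2019 version derives uniqueness from log-concavity by comparing forecasts at two candidate cutoffs. The latter idea is close to my uniqueness step, so I claim no priority for uniqueness without the extra restrictions.

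## 1.2 Roadmap

Section 2 recalls the model. Section 3 proves three short lemmas, and Section 4 proves the theorem. Section 5 contains two extensions that the main proof does not need.

# 2 Model

## 2.1 The Stage Game

An agent observes $x_1$. She either stops and receives $u_1(x_1)$, or draws $x_2$ and receives $u_2(x_1,x_2)$. The true draws are independent, with $X_i\sim\mathcal N(\mu_i^\bullet,\sigma^2)$. The symbols $\mathbb E$ and $\mathbb P$ always refer to this distribution.

Payoffs are continuous, and continuation values are finite: $\mathbb E|u_2(x,X_2+k)|<\infty$ for all $x,k\in\mathbb R$. Finiteness is implicit in He (2018) and explicit in He (2019). Write

$$d(x_1,x_2):=u_1(x_1)-u_2(x_1,x_2).$$

**Assumption 1.** *The function $d$ is strictly increasing in $x_1$ and strictly decreasing in $x_2$, and $d(L,-L)\ge 0\ge d(-L,L)$ for some $L>0$.*

This is He's Assumption 1, less the requirement that $u_1$ be increasing, which I do not use. It is maintained throughout.

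## 2.2 Subjective Models and Learning

Fix a bias $\gamma<0$. An agent who believes in the fundamentals $(\mu_1,\mu_2)\in\mathbb R^2$ thinks that

$$X_1\sim\mathcal N(\mu_1,\sigma^2),\qquad (X_2\mid X_1=x)\sim\mathcal N\big(\mu_2+\gamma(x-\mu_1),\,\sigma^2\big).$$

Under the cutoff $c\in(-\infty,\infty]$, a history records $X_1$ always and $X_2$ only when $X_1\le c$. The **pseudo-true fundamentals** for $c$ minimize the Kullback–Leibler divergence, which is the true expectation of the log ratio of a history's true likelihood to its subjective likelihood.

Generation 0 uses any cutoff $c_0\in(-\infty,\infty]$. Generation $t\ge1$ adopts the pseudo-true fundamentals $(\mu_{1,t},\mu_{2,t})$ for $c_{t-1}$ and uses the cutoff $c_t$ that is optimal under them. Lemmas 1 and 2 show that this is well defined.

**Definition 1.** A **steady state** is a triple $(\mu_1^\infty,\mu_2^\infty,c^\infty)$ in which the fundamentals are pseudo-true for the cutoff and the cutoff is optimal under the fundamentals.

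This is a Berk–Nash equilibrium (Esponda and Pouzo, 2016). He's additional payoff restriction, which I impose only where stated, is the following.

**Assumption 2.** *For all $x_1,x_2\in\mathbb R$ and $v>0$, $\;d(x_1+v,\,x_2+(1+\gamma)v)>d(x_1,x_2)$.*

# 3 Stopping Rules and Inference in Terms of Reference Points

Replace the parameters $(\mu_1,\mu_2)$ by $(\mu_1,r)$, where the **reference point** $r$ is defined by

$$\mu_2=\mu_2^\bullet+\gamma(\mu_1-r).\tag{1}$$

This is a bijection of $\mathbb R^2$. The agent's forecast after the first draw $x$ is now $\mu_2^\bullet+\gamma(x-r)$. So her perceived gain from stopping at $x$ is $H(x,x-r)$, where

$$H(x,s):=\mathbb E\,[d(x,\,X_2+\gamma s)].$$

The objective gain is $H(x,0)$.

## 3.1 Optimal Cutoffs

**Lemma 1.** *The function $H$ is continuous and strictly increasing in each argument, and $H(M,M)>0>H(-M,-M)$ for some $M>0$.*

*Proof.* The integrand strictly increases in $x$ and in $s$. On a bounded rectangle of pairs $(x,s)$ it lies between its values at two corners, so dominated convergence gives continuity. As $s\to\infty$, monotone convergence gives

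$$H(L,s)\to\lim_{y\to-\infty}d(L,y)>d(L,-L)\ge0.$$

In the same way, $H(-L,-s)<0$ for large $s$. Take $M\ge L$ large enough. $\square$

Hence $x\mapsto H(x,x-r)$ strictly increases from negative to positive values. Its unique zero $C(r)\in\mathbb R$ is the agent's optimal cutoff. Raising $r$ lowers this function, so $C$ is strictly increasing.

The objectively optimal cutoff is $c^\bullet:=\sup\{x:H(x,0)<0\}\in[-\infty,\infty]$. Thus $c^\bullet>-\infty$ means that continuing is objectively optimal after some first draw.

## 3.2 Inference from Censored Histories

Let $m(c):=\mathbb E[X_1\mid X_1\le c]$, so that $m(\infty)=\mu_1^\bullet$.

**Lemma 2.** *The pseudo-true fundamentals for $c$ are unique, and are given by $\mu_1=\mu_1^\bullet$ and $r=m(c)$.*

*Proof.* Put $\epsilon=X_2-\mu_2^\bullet$. The log likelihood ratio of a history, multiplied by $2\sigma^2$, is

$$(X_1-\mu_1)^2-(X_1-\mu_1^\bullet)^2+\mathbf 1_{\{X_1\le c\}}\big[(\epsilon-\gamma(X_1-r))^2-\epsilon^2\big].$$

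Since $\epsilon$ has mean zero and is independent of $X_1$, the expectation is

$$(\mu_1-\mu_1^\bullet)^2+\gamma^2\,\mathbb P[X_1\le c]\;\mathbb E[(X_1-r)^2\mid X_1\le c].$$

A mean squared error is minimized exactly at the mean. $\square$

For finite $c$, let $\delta(c):=c-m(c)>0$ be the average shortfall of a rejected draw.

**Lemma 3.** *Both $m$ and $\delta$ are smooth and strictly increasing on $\mathbb R$, and $m<\mu_1^\bullet$ there. Moreover, $\delta(c)\to0$ as $c\to-\infty$ and $\delta(c)\to\infty$ as $c\to\infty$.*

*Proof.* Raising the cutoff, possibly to $\infty$, adds draws that exceed all those already being averaged. So $m$ strictly increases, $m(c)<\mu_1^\bullet$, and $\delta(c)>c-\mu_1^\bullet\to\infty$ as $c\to\infty$.

Conditional on $X_1\le c$, the shortfall $S=c-X_1$ has a density on $(0,\infty)$ proportional to

$$k(s)=e^{\theta s-s^2/(2\sigma^2)},\qquad\theta=(c-\mu_1^\bullet)/\sigma^2.$$

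The Gaussian factor allows repeated differentiation under the integrals in $\delta=\int sk/\int k$, and $d\delta/d\theta=\operatorname{Var}(S\mid X_1\le c)>0$. Finally, $\int_0^\infty(sk)'\,ds=0$ gives $1+\theta\delta=\mathbb E[S^2\mid X_1\le c]/\sigma^2>0$. So $\delta<1/|\theta|$ whenever $\theta<0$. $\square$

# 4 General Learning Dynamics

**Theorem 1.** *Let $\gamma<0$, let Assumption 1 hold, and let $c_0\in(-\infty,\infty]$. Then $\mu_{1,t}=\mu_1^\bullet$ for all $t\ge1$, and:*

*(a) A steady state exists if and only if $c^\bullet>-\infty$. It is then unique and satisfies $\mu_1^\infty=\mu_1^\bullet$, $\mu_2^\infty<\mu_2^\bullet$ and $c^\infty<c^\bullet$.*

*(b) If the steady state exists, then $c_t\to c^\infty$ and $\mu_{2,t}\to\mu_2^\infty$. Both sequences strictly decrease if $\mu_{2,1}>\mu_2^\infty$, strictly increase if $\mu_{2,1}<\mu_2^\infty$, and are otherwise constant. If there is no steady state, both strictly decrease to $-\infty$.*

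*(c) If also Assumption 2 holds and $-1<\gamma<0$, then the steady state exists and, for all $t\ge1$,*

$$|c_t-c^\infty|\;\le\;|\mu_{2,t}-\mu_2^\infty|\;\le\;\frac{|\gamma|^{t-1}}{1-|\gamma|}\,|\mu_{2,2}-\mu_{2,1}|.$$

Part (a) contains He's Proposition 8, and part (b) contains his Proposition 6. Together with (c), they give his Proposition 7 and Corollary 1, with the correction explained in Remark 1.

*Proof.* By Lemma 2 and (1), $\mu_{1,t+1}=\mu_1^\bullet$ and

$$\mu_{2,t+1}=\mu_2^\bullet+\gamma\big(\mu_1^\bullet-m(c_t)\big),\qquad H\big(c_{t+1},\,c_{t+1}-m(c_t)\big)=0.\tag{2}$$

So the steady-state cutoffs are exactly the zeros of

$$G(c):=H(c,\delta(c)).$$

By Lemmas 1 and 3, $G$ is continuous, strictly increasing, and positive for large $c$.

**(a)** The function $G$ has at most one zero. At a zero, $H(c^\infty,0)<G(c^\infty)=0$, so $c^\bullet>c^\infty>-\infty$. The claims about beliefs follow from (2) and $m(c^\infty)<\mu_1^\bullet$.

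Conversely, suppose $H(x,0)<0$ for some $x$. As $c\to-\infty$, we have $G(c)<H(x,\delta(c))\to H(x,0)<0$. So $G$ changes sign and has a zero.

**(b)** Suppose the steady state exists and $c^\infty<c_t<\infty$. Then

$$H\big(c^\infty,\,c^\infty-m(c_t)\big)\;<\;G(c^\infty)=0\;<\;G(c_t)=H\big(c_t,\,c_t-m(c_t)\big).\tag{3}$$

That is, the next generation strictly prefers to continue at $c^\infty$ and to stop at $c_t$. Hence $c^\infty<c_{t+1}<c_t$. (If $c_t=\infty$, the left inequality alone gives this.) If $c_t<c^\infty$ the inequalities reverse, and if $c_t=c^\infty$ the cutoff stays there. So $(c_t)$ is monotone with a finite limit. By (2) the limit is a zero of $G$, so it equals $c^\infty$.

If there is no steady state, then $G>0$ everywhere, and so $c_{t+1}<c_t$ for all $t$. A finite limit would be a zero of $G$, so $c_t\to-\infty$.

The claims about beliefs follow from (2), where $\mu_{2,t+1}$ is a continuous, strictly increasing function of $c_t$ that tends to $-\infty$ with $c_t$. In particular, $\mu_{2,1}-\mu_2^\infty$ has the sign of $c_0-c^\infty$.

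**(c)** Let $b=|\gamma|\in(0,1)$. Taking expectations in Assumption 2 with $v=bw$ gives

$$H\big(x+bw,\;s-(1-b)w\big)>H(x,s)\qquad\text{for all }w>0.\tag{4}$$

With $w=M/(1-b)$, this shows $H(-M-bw,0)<H(-M,-M)<0$. So $c^\bullet>-\infty$ and the steady state exists.

Next apply (4) at $x=C(r)$ and $s=C(r)-r$. It says that an agent with reference point $r+w$ strictly prefers to stop at $C(r)+bw$. Hence $0<C(r+w)-C(r)<bw$.

Put $e_t=|\mu_{2,t}-\mu_2^\infty|=b\,|m(c_{t-1})-m(c^\infty)|$. The preceding inequality gives $|c_t-c^\infty|\le e_t$ for $t\ge1$. Since $m(c)$ and $c-m(c)$ both increase, also $e_{t+1}\le b\,|c_t-c^\infty|\le b\,e_t$. Therefore $e_t\le b^{t-1}e_1$, while $(1-b)e_1\le e_1-e_2\le|\mu_{2,2}-\mu_{2,1}|$. $\square$

*Remark* 1. He's Corollary 1 prints $|\gamma|^t$ where (c) has $|\gamma|^{t-1}$. This is an indexing slip, and his contraction argument also yields $t-1$. Whenever $c_0\ne c^\infty$, part (b) gives $|\mu_{2,1}-\mu_2^\infty|>|\mu_{2,2}-\mu_{2,1}|$. So the printed bound fails at $t=1$ for every $|\gamma|\le\frac12$. ♦

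*Remark* 2. He treats $c^\bullet$ as finite, but Assumption 1 does not ensure this. Take $u_1(x_1)=e^{x_1}$, $u_2(x_1,x_2)=x_2$ and $\mu_2^\bullet=0$. Assumption 1 holds with $L=1$, yet $H(x,0)=e^x>0$ for all $x$. So the divergent case in (b) does occur. ♦

# 5 Extensions

## 5.1 Exponential Convergence without Assumption 2

**Proposition 1.** *Let $\gamma<0$, let Assumption 1 hold, and suppose $c^\bullet>-\infty$. Then cutoffs and beliefs converge exponentially fast, at a rate that may depend on the primitives and on $c_0$.*

*Proof.* Along the zero set of $H$, a higher first argument requires a lower second argument. So $C(r)-r$ decreases while $C(r)$ increases. Hence, for $t\ge1$,

$$|c_{t+1}-c^\infty|\le|m(c_t)-m(c^\infty)|\le\rho\,|c_t-c^\infty|,$$

where $\rho$ is the maximum of $m'=1-\delta'$ on the closed interval between $c_1$ and $c^\infty$. The proof of Lemma 3 shows $\delta'>0$, so $\rho<1$. Equation (2) transfers the rate to beliefs. $\square$

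## 5.2 Learning from Every Earlier Generation

Suppose now, as in He's Section 7.1, that generation $t+1$ minimizes the sum of the divergences for $c_0,\dots,c_t$. Comparison (3) also gives the convergence asserted in his Proposition 12.

**Proposition 2.** *Let $\gamma<0$, let Assumption 1 hold, and suppose $c^\bullet>-\infty$. When agents observe all earlier generations, cutoffs and beliefs converge monotonically to the steady state of Theorem 1.*

*Proof.* Summing the objectives in Lemma 2 shows that generation $t+1$ has $\mu_1=\mu_1^\bullet$ and reference point

$$r_t=\frac{\sum_{\tau=0}^t p_\tau\,m(c_\tau)}{\sum_{\tau=0}^t p_\tau},\qquad p_\tau=\mathbb P[X_1\le c_\tau].$$

Take $c_0>c^\infty$. The opposite case is symmetric, and equality gives a constant path.

If $r_t=m(c)$ for some $c\in(c^\infty,\infty]$, then (3) places $c_{t+1}=C(r_t)$ in $(c^\infty,c)$. Thus

$$m(c^\infty)<m(c_{t+1})<r_{t+1}<r_t,$$

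and $r_{t+1}$ has the same form by continuity of $m$. By induction $(r_t)$ decreases, so $(c_t)$ decreases to some $\ell\ge c^\infty$. The weights $p_\tau$ are bounded away from zero, so $r_t\to m(\ell)$. Passing to the limit in $H(c_{t+1},c_{t+1}-r_t)=0$ gives $G(\ell)=0$, and so $\ell=c^\infty$. The claim about beliefs follows from (1). $\square$

# References

Bagnoli, M. and T. Bergstrom (2005): "Log-concave probability and its applications," *Economic Theory*, 26, 445–469.

Esponda, I. and D. Pouzo (2016): "Berk–Nash equilibrium: A framework for modeling agents with misspecified models," *Econometrica*, 84, 1093–1130.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021): "Asymptotic behavior of Bayesian learners with misspecified models," *Journal of Economic Theory*, 195, 105260.

He, K. (2018): "Mislearning from censored data: Gambler's fallacy in optimal-stopping problems," *Working Paper*, version of September 4, 2018.

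He, K. (2019): "Mislearning from censored data: The gambler's fallacy in optimal-stopping problems," arXiv:1803.08170, version of August 15, 2019.

He, K. (2022): "Mislearning from censored data: The gambler's fallacy and other correlational mistakes in optimal-stopping problems," *Theoretical Economics*, 17, 1269–1312.

Heidhues, P., B. Kőszegi, and P. Strack (2018): "Unrealistic expectations and misguided learning," *Econometrica*, 86, 1159–1214.

Pinelis, I. (2018): "Exact bounds on the inverse Mills ratio and its derivatives," *Complex Analysis and Operator Theory*.

Sampford, M. R. (1953): "Some inequalities on Mill's ratio and related functions," *Annals of Mathematical Statistics*, 24, 130–132.
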